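# Limits of Random Extraction in Learning With Prior Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distribution-free learning with prior information, the target concept is drawn from a prior, and the input distribution may depend on the target. Campi and Vidyasagar stated, without proof, that an algorithm which extracts its candidates at random from the prior learns whenever any algorithm does. This paper shows that the statement is false, and determines on which standard Borel input spaces it can be repaired. Polynomial thresholds in the plane, with Gaussian coefficients and an unbounded random odd degree, are learnable. Yet that algorithm and the Gibbs algorithm have worst-case error at least 1/2 on them at every sample size. For step functions on an interval with an unbounded random number of uniformly placed jumps, that algorithm learns if and only if all moments of this number are finite. We then consider arbitrary algorithms that know the prior only through finitely many draws from it, with no bound on their number. On a countable input space, one such algorithm learns every learnable prior. On the real line, there is a concept class on which each such algorithm has worst-case error at least 1/2, under some prior carried by a subclass of VC-dimension one.**

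***Index Terms*—Bayesian learning, Gibbs algorithm, learning theory, lower bounds, VC-dimension.**

## I. Introduction and Problem Definition

### A. Distribution-Free Learning With Prior Information

Let $X$ be a standard Borel space and let $C$ be a class of subsets of $X$, called *concepts* and identified with their indicator functions. We assume that $C$ is indexed by a standard Borel space of parameters, and that $c(x)$ is jointly Borel in the parameter and in $x$. A *prior* $Q$ is a probability on the parameters. For a probability $P$ on $X$, write $d_P(g,h):=P\{x: g(x)\ne h(x)\}$.

In the model of Campi and Vidyasagar [4, Sec. V], a target $g$ is drawn from $Q$. Points $x_1,\dots,x_t$ are then drawn independently from $P(g)$, where $K=\{P(g)\}$ is a measurable *kernel* unknown to the learner. From the pairs $(x_j,g(x_j))$, an algorithm forms a hypothesis $h_t$. Algorithms may be randomized and are taken to be universally measurable.

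*Definition 1 (Learnable Prior):* The *worst-case error* of an algorithm is

$$R_t(Q):=\sup_K E\big[d_{P(g)}(g,h_t)\big].$$

The algorithm *learns* $Q$ if $R_t(Q)\to0$. The prior is *learnable* if some algorithm with hypotheses in $C$ learns it. □

Since errors are bounded by one, $R_t(Q)\to 0$ is equivalent to the requirement of distribution-free PAC learning with prior information in [4, Def. 7].

A *cell* is the set of concepts that take prescribed values at finitely many points. The following is Algorithm 4 of [4].

*Algorithm 1:* Fix $s(t)\uparrow\infty$ with $2^{s(t)}=o(t)$. At time $t$:

1) for each cell determined by $x_1,\dots,x_{s(t)}$, draw one concept from $Q$ conditioned on that cell;
2) return a drawn concept making the fewest mistakes on the other $t-s(t)$ examples. □

Theorem 10 of [4] asserts that Algorithm 1 learns every learnable prior. Its proof is omitted. The assertion is attractive because a learner would then need only to simulate the prior, and not to analyze it. Whether simulation can suffice is the subject of this paper.

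### B. Summary of Known Results

We use the following estimate from [3]. Let $H$ be a Borel subclass of VC-dimension at most $d$, let $g$ be measurable, and draw $s$ points from $P$. The probability that some $h\in H$ agrees with $g$ at these points, although $d_P(g,h)>\epsilon$, is at most

$$\nu(s,d,\epsilon):=2(2s+1)^d\,2^{-\epsilon s/2}. \tag{1}$$

Define

$$\tau_Q(d):=\inf\{1-Q(H): H\subseteq C\text{ Borel},\ \text{VC-dim}(H)\le d\}.$$

The next lemma is implicit in the proof of [4, Th. 9], and its argument goes back to Benedek and Itai [2].

*Lemma 1:* If $\tau_Q(d)\to0$, then $Q$ is learnable. If $X$ is countable, every algorithm satisfies $\tau_Q(2t)\le4R_t(Q)$, so the converse holds as well.

*Proof:* Choose $H_t$ of VC-dimension at most $\sqrt t$ with $Q(H_t)\to1$. Return a member of $H_t$ consistent with the data whenever there is one. A universally measurable selection exists by [11, Th. 18.1], and (1) shows that it learns $Q$.

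Now let $X$ be countable. Let $e(g)$ be the supremum of the expected error at $g$ over the countably many uniform probabilities on finite sets. Assigning to each $g$ the first probability that nearly attains the supremum defines a kernel. Hence $\int e\,dQ\le R_t(Q)$, and $H:=\{e<1/4\}$ has probability at least $1-4R_t(Q)$.

Suppose $H$ shatters $2t$ points. Take $P$ uniform on them and a target in $H$ with uniformly random labels. With probability at least $1/2$ the test point is unobserved, so the average error is at least $1/4$, a contradiction. □

When $P$ does not depend on $g$, the prior conditioned on the cell of the target is the posterior, and returning a draw from it is the *Gibbs algorithm*. It is consistent by Doob's martingale argument, and its expected error is at most twice the optimum [10]. For a fixed design, Coram and Lalley [6] prove consistency, at every regression function other than the constant $1/2$, for step-function priors similar to those of Section III. They need no tail condition on the number of jumps. Yang, Hanneke and Carbonell [14] estimate an unknown prior from earlier tasks, assuming a fixed $P$, a VC class and a totally bounded family of priors.

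On the negative side, Grünwald and Langford [9] show that Bayesian classifiers can be inconsistent when the model for the labels is wrong. Here both the prior and the model for the labels are correct. Chaudhuri and Hsu [5], and Livni and Moran [12], exploit the fact that no prior can give substantial mass to all narrow ranges of thresholds. Our Section II starts from the same fact. Their conclusions concern privacy and PAC-Bayesian bounds, and the Gibbs algorithm does learn thresholds. In our examples the algorithm itself fails.

### C. Learning by Drawing From the Prior

The reason offered in [4] for Theorem 10 is that very complex concepts have small prior probability, and so are seldom drawn. For the cell of the target this is correct when $P$ is fixed, since the draw then has law $Q$. A kernel, however, can steer the sample toward cells in which the simple concepts are even rarer than the complex ones.

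Section II shows that this happens for standard polynomial and neural-network priors in two or more dimensions, so that Theorem 10 of [4] is false. Section III gives the exact condition under which it holds for a natural family of priors on the line. The remaining sections ask whether some other way of drawing from the prior always succeeds. The answer is yes when $X$ is countable (Section IV) and no when it is uncountable (Section V).

## II. Failure of Random Extraction in Two or More Dimensions

We treat a family of algorithms much larger than Algorithm 1. Call $Q$ *full* if every labeling of every finite set has positive probability.

*Definition 2 (Extraction Algorithm):* Let $Q$ be full and let $q(t)$ be any integer-valued function. For each $J\subseteq\{1,\dots,t\}$ and each nonempty cell $\{c:c(x_j)=y_j,\ j\in J\}$, draw $q(t)$ concepts independently from $Q$ conditioned on the cell. An *extraction algorithm* returns a Boolean combination of the drawn concepts, selected in any manner. □

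This includes Algorithm 1 with any rule for ties, the Gibbs algorithm, and majority votes of $q(t)$ Gibbs draws. It also includes a draw from $Q$ reweighted by a function of the empirical error, since that amounts to choosing a cell first.

Let $X=\mathbb R^n$. Call $Q$ *stochastically continuous* if $Q\{c:c(x')\ne c(x)\}\to0$ as $x'\to x$, for every $x$. The *interface* of $g$ is the set of points that are limits both of rational points in $g$ and of rational points outside $g$.

*Theorem 1:* Let $Q$ be full and stochastically continuous, and let $G$ be a Borel set of concepts with infinite interface. For every extraction algorithm, every $t$ and every $\gamma\in(0,1/2)$, there is a kernel for which

$$\Pr\{d_{P(g)}(g,h_t)>1/2-\gamma\}\ge(1-\gamma)Q(G).$$

In particular, $R_t(Q)\ge Q(G)/2$ for all $t$.

*Proof:* At most $r:=3^tq(t)$ concepts are drawn. Choose $N$ with

$$2^{2^r}\exp(-2\gamma^2N)<\gamma. \tag{2}$$

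Fix $g\in G$ and distinct points $b_1,\dots,b_N$ of its interface. For $\sigma\in\{0,1\}^N$ and $m\ge1$, choose rational points $b_i^{\sigma,m}$ within $1/m$ of $b_i$ such that $g(b_i^{\sigma,m})=\sigma_i$. They are distinct for large $m$. Let $P_{\sigma,m}$ be uniform on them. A sample from $P_{\sigma,m}$ is described by a uniform index vector $I\in\{1,\dots,N\}^t$.

Call $(c(b_i^{\sigma,m}))_{i\le N}$ the *trace* of $c$, and let $\mu_{\sigma,m}$ be its law under $Q$. By stochastic continuity, $\mu_{\sigma,m}$ converges as $m\to\infty$ to the law $\mu$ of $(c(b_i))_{i\le N}$. By fullness, $\mu$ charges every point of $\{0,1\}^N$.

Given $I$, the traces of the drawn concepts are independent. Each has law $\mu_{\sigma,m}$ conditioned on a subcube, and the list of subcubes depends only on $I$. Therefore the joint law of the traces converges to a limit *that does not depend on $\sigma$*.

Let $p_{\sigma,m}$ be the probability that some Boolean combination of the traces is within Hamming distance $(1/2-\gamma)N$ of $\sigma$. Average over a uniform $\sigma$ and let $m\to\infty$. In the limit there are at most $2^{2^r}$ combinations, jointly independent of $\sigma$. By Hoeffding's inequality and (2), the limit is less than $\gamma$. So $p_{\sigma,m}<\gamma$ for some $\sigma$ and some large $m$.

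Thus each $g\in G$ admits a uniform probability on a finite set of rational points under which, with probability above $1-\gamma$, every combination has error above $1/2-\gamma$. There are countably many such uniform probabilities. Whether a given one has this property depends on finitely many values of $g$. Assigning to $g$ the first that does, and any fixed probability outside $G$, defines the required kernel. □

*Example 1:* Let $n\ge2$. Draw an odd degree $k$ from any law with infinite support. Let $f$ be a polynomial of degree $k$ with independent standard Gaussian coefficients, and set $c:=\{f>0\}$.

Bounded degree gives finite VC-dimension, so the prior is learnable by Lemma 1. It is stochastically continuous because $f$ is continuous and $f(x)\neq0$ almost surely for each $x$. It is full because, by interpolation, any finite labeling is realized by a nonempty open set of coefficients once $k$ is large.

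Almost surely, the open sets $\{f>0\}$ and $\{f<0\}$ are nonempty and have dense union. Their closures therefore cover $\mathbb R^n$, and the intersection of the closures lies in the interface. This intersection disconnects $\mathbb R^n$, so it is infinite. Hence we may take $Q(G)=1$, and

$$R_t(Q)\ge 1/2\quad\text{for all }t$$

for every extraction algorithm. This contradicts [4, Th. 10], however fast the probabilities of the degrees decay. □

*Example 2:* Again let $n\ge 2$, and take

$$f(x)=a_0+\sum_{i=1}^k a_i\tanh(\langle v_i,x\rangle+u_i),$$

with independent standard Gaussian weights and a width $k$ whose law has infinite support. Bounded width gives finite VC-dimension [13]. The prior is full because these networks approximate continuous functions uniformly on compact sets [7]. Since $f$ is analytic, the rest of Example 1 applies with $G$ the event that $f$ takes both signs, which has positive probability. So this prior is also learnable, but not by an extraction algorithm. □

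In both examples, (1) shows that a consistent concept with the smallest $k$ learns. That rule makes no use of the prior.

## III. A Necessary and Sufficient Condition on the Line

A step function has a finite interface, so Theorem 1 says nothing about it. The outcome now depends on the tail of the prior.

Let $X=(0,1)$, and let $\pi$ be a probability on the nonnegative integers with infinite support. Draw $k$ from $\pi$, independent uniform *jumps* $\theta_1,\dots,\theta_k$, and a fair bit $\beta$. Let $Q_\pi$ be the law of

$$c(x):=\beta+\#\{i:\theta_i\le x\}\pmod 2.$$

This prior is full. The concepts with at most $k$ jumps have VC-dimension $k+1$, so $Q_\pi$ is learnable for every $\pi$.

*Theorem 2:* Algorithm 1 learns $Q_\pi$ if and only if $\sum_k\pi_kk^j<\infty$ for every $j$.

The "only if" part rests on the following lemma. It says that, when a moment is infinite, locating a few jumps precisely turns the concept into noise elsewhere.

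*Lemma 2:* Suppose $\sum_k\pi_kk^j=\infty$. Let $B\subset(0,1)$ be a finite set containing distinct points $a_1,\dots,a_j$, and let

$$W_\eta:=\{c: c(a_i-\eta)\ne c(a_i),\ i=1,\dots,j\}.$$

As $\eta\downarrow0$, the law of $(c(x))_{x\in B}$ under $Q_\pi$ conditioned on $W_\eta$ tends to the uniform law on $\{0,1\}^B$.

*Proof:* Let $\eta$ be so small that the windows $(a_i-\eta,a_i]$ lie in $(0,1)$ and each contains just one point of $B$. The event $W_\eta$ occurs if each window holds exactly one jump. Hence

$$\eta^{-j}Q_\pi(W_\eta)\ge\sum_{k\ge j}\pi_k\,k(k-1)\cdots(k-j+1)(1-j\eta)^{k-j}\to\infty \tag{3}$$

by monotone convergence.

For nonempty $A\subseteq B$, put $\psi_A:=\prod_{x\in A}(-1)^{c(x)}$. It suffices to show that $E[\psi_A\mid W_\eta]\to0$. By (3), this follows from $E[\psi_A1_{W_\eta}]=O(\eta^j)$. If $|A|$ is odd, this expectation vanishes because of $\beta$.

Let $|A|$ be even. Write $\chi_U:=(-1)^{\#\{i:\theta_i\in U\}}$ and $\phi(z):=\sum_k\pi_kz^k$, so that $E\chi_U=\phi(1-2|U|)$. Pairing consecutive points of $A$ gives $\psi_A=\chi_U$, where $U$ is a union of intervals $(x,x']$ and $0<|U|<1$. Each window lies inside $U$ or outside it; set $\kappa_i=-1$ or $\kappa_i=1$ accordingly. Since $1_{W_\eta}=\prod_i(1-\chi_{(a_i-\eta,a_i]})/2$,

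$$E[\psi_A1_{W_\eta}]=2^{-j}\sum_{S\subseteq\{1,\dots,j\}}(-1)^{|S|}\,\phi\Big(1-2|U|-2\eta\sum_{i\in S}\kappa_i\Big).$$

This is a $j$th difference of $\phi$, with steps $\pm2\eta$, at a fixed point of $(-1,1)$. As $\phi$ is analytic there, it is $O(\eta^j)$. □

*Proof of Theorem 2:* Write $s=s(t)$.

*Only if.* Choose $j\ge1$ such that $\pi_j>0$ and the $j$th moment is infinite. Take $t$ so large that $2j(1-1/(4j))^s\le1/2$. Then choose $N$ so that $N-s$ fair bits contain fewer than $N/4$ ones with probability below $2^{-s}/4$. Fix distinct points $b_1,\dots,b_N$.

Consider a target with exactly $j$ jumps $a_1,\dots,a_j$. Almost surely these are distinct from each other and from the $b_i$. Let $P$ give mass $1/(4j)$ to each of the points $a_i-\eta$ and $a_i$, and mass $1/(2N)$ to each $b_i$. For small $\eta$, the target is in $W_\eta$.

With probability at least $1/2$, all the points $a_i-\eta$ and $a_i$ occur among $x_1,\dots,x_s$. Each cell of Algorithm 1 is then of one of two kinds.

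- The cell is disjoint from $W_\eta$. Its members err at one of these $2j$ points, so they have error at least $1/(4j)$.
- The cell is the intersection of $W_\eta$ with conditions on the values at the $a_i$ and at the observed $b_i$. By Lemma 2, as $\eta\downarrow0$, the values of its draw at the unobserved $b_i$ become independent fair bits.

There are at most $2^s$ cells and finitely many ways for the sample to fall on the support. So, for small $\eta$, with conditional probability at least $1/2$ every draw of the second kind errs at $N/4$ or more of the $b_i$. It then has error at least $1/8$.

Thus $h_t$ has error at least $1/(8j)$ with probability at least $1/4$. Taking the first suitable $\eta$ of the form $1/m$ makes $P$ a measurable function of the target. Hence $R_t(Q_\pi)\ge\pi_j/(32j)$ for all large $t$.

*If.* Fix a target $g$ with $j$ distinct jumps, where $\pi_j>0$. Let $\lambda>0$ be the least distance from a jump to $\{0,1\}$, with $\lambda=1$ if $j=0$. Any points $x_1,\dots,x_s$ cut $(0,1)$ into two outer intervals and at most $s-1$ inner ones. Let $\ell_1,\dots,\ell_r$, $r\le j$, be the lengths of the inner intervals whose endpoints have different labels. Let $V$ be the cell of $g$.

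A member of $V$ has a jump in each of these $r$ intervals. Thus, for $k\ge1$,

$$Q_\pi(V\mid k\text{ jumps})\le k^j\prod_i\ell_i. \tag{4}$$

For a lower bound, place $\theta_1,\dots,\theta_r$ in these intervals, one in each. If $j-r$ is even, place the other $j-r$ jumps in a longest interval. If $j-r$ is odd, an outer interval contains a jump of $g$ and so has length at least $\lambda$; place them there. In both cases every inner interval has the correct parity, and one value of $\beta$ gives a member of $V$. Hence

$$Q_\pi(V)\ge\tfrac12\pi_j\min\{\lambda,(s+1)^{-1}\}^j\prod_i\ell_i. \tag{5}$$

By (4) and (5), the draw from $V$ has more than $\sqrt s$ jumps with probability at most

$$\alpha_s(g):=\frac2{\pi_j}\max\{\lambda^{-1},s+1\}^j\sum_{k>\sqrt s}\pi_kk^j,$$

whatever the sample. The sum is at most $s^{-j-1}\sum_k\pi_kk^{3j+2}$, so $\alpha_s(g)\to0$.

Apply (1) to the draw from $V$, and Hoeffding's inequality to the at most $2^s$ empirical errors in step 2. For every $P$, we obtain $d_P(g,h_t)\le3\epsilon$ except with probability

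$$\alpha_s(g)+\nu(s,\sqrt s+1,\epsilon)+2^{s+1}\exp(-2(t-s)\epsilon^2).$$

This bound tends to zero and does not involve $P$. Truncating it at one and integrating over $g$ completes the proof, by dominated convergence. □

## IV. Sampling Algorithms on Countable Spaces

We now allow draws from the prior to be used in any way.

*Definition 3 (Sampling Algorithm):* A *sampling algorithm* may depend on $C$ but not on $Q$. It receives the labeled sample and a random seed. It then reads, one at a time, concepts $c_1,c_2,\dots$ drawn from $Q$ independently of each other, of the target and of the data. It may stop at any point and return a binary hypothesis, not necessarily in $C$. The value $h_t(x)$ is jointly measurable in $x$ and in what the algorithm has seen. A run that never stops is charged error one. The algorithm is *universal* if it learns every learnable prior on $C$. □

By rejection, a sampling algorithm can draw from $Q$ conditioned on any adaptively chosen event of positive probability. For full priors, it can therefore carry out Algorithm 1.

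In this section $X=\{1,2,\dots\}$, and we regard $Q$ as a probability on $\Omega:=\{0,1\}^{\mathbb N}$. Write $c|m$ for the first $m$ bits of $c$, and $[v]$ for the set of sequences beginning with the word $v$.

Draws reveal each finite marginal of $Q$ approximately. It is not enough, however, to find for each $m$ a set of $m$-bit words with small VC-dimension and large probability. The kernel can choose $m$ after seeing the target, so most targets must survive for *all $m$ at once*. We achieve this by adapting the local-ratio method of Bar-Yehuda and Even [1].

*Procedure 1:* Let $\mu$ be a probability on $\Omega$ and let $d\ge1$. Set $\mu_0:=\mu$. For $m=1,2,\dots$:

1) set $\rho:=\mu_{m-1}$;
2) go through the sets $A\subseteq\{1,\dots,m\}$ of size $2d+1$ in a fixed order. For each, let $a$ be the least $\rho$-mass of the $2^{2d+1}$ cells determined by $A$. If $a>0$, multiply $\rho$ on each such cell $V$ by $1-a/\rho(V)$;
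3) set $\mu_m:=\rho$ and $S_m:=\{v\in\{0,1\}^m:\mu_m[v]>0\}$. □

The set $S_m$ depends only on the marginal of $\mu$ on the first $m$ bits.

*Lemma 3:* Each $S_m$ has VC-dimension at most $2d$. For every Borel $H\subseteq\Omega$ of VC-dimension at most $d$,

$$\mu\{c: c|m\notin S_m\text{ for some }m\}\le2\mu(\Omega\setminus H).$$

*Proof:* Once $A$ has been treated, one of its cells has mass zero and keeps it. Hence $S_m$ does not shatter $A$.

Treating $A$ removes equal mass from all its cells. By Sauer's lemma, $H$ meets at most $\sum_{i\le d}\binom{2d+1}{i}=2^{2d}$ cells, that is, half of them. So at least half of all the mass removed comes from outside $H$, and

$$(\mu-\mu_m)(\Omega)\le2\mu(\Omega\setminus H).$$

The sets $B_m:=\{c:c|m\notin S_m\}$ increase with $m$ and satisfy $\mu_m(B_m)=0$. Therefore $\mu(B_m)\le2\mu(\Omega\setminus H)$. Let $m\to\infty$. □

To apply the procedure at time $t$, divide the draws into consecutive batches, the $m$th of size $n_m:=8^mt^2$. Define a probability $\hat Q$ on $\Omega$ as follows. For a word $v$ of length $m-1$, let $\hat Q(1\mid v)$ be the proportion, among the members of batch $m$ beginning with $v$, whose next bit is 1. Use $1/2$ if there are none. The marginal of $\hat Q$ on the first $m$ bits requires only $m$ batches.

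*Algorithm 2:* Given $d\ge1$ and $t\ge2$, put $s:=\lfloor t/2\rfloor$.

1) Set $m:=\max\{x_1,\dots,x_s\}$ and read the first $m$ batches.
2) Compute $S_m$ by Procedure 1 with $\mu=\hat Q$.
3) Return the first member $c$ of batch $m$ that has $c|m\in S_m$ and agrees with the labels at those of $x_{s+1},\dots,x_{2s}$ that are at most $m$. If there is none, return $c_1$. □

*Theorem 3:* Let $X$ be countable. Algorithm 2 always stops and returns a member of $C$. For every prior,

$$R_t(Q)\le2\tau_Q(d)+O\!\left(\frac{d\log t}{t}\right), \tag{6}$$

with an absolute constant. With $d=\lceil\sqrt t\,\rceil$, the algorithm is universal.

*Proof:* Imagine that all batches have been drawn. Coupling $Q$ and $\hat Q$ bit by bit shows that their total variation distance satisfies

$$\Delta\le\sum_m\ \sum_{|v|=m-1}Q[v]\,\big|Q(1\mid v)-\hat Q(1\mid v)\big|,$$

where words with $Q[v]=0$ are omitted. Given that $Z$ members of batch $m$ begin with $v$, the absolute difference has mean at most $(Z+1)^{-1/2}$. Since $Z$ is binomial, $E[1/(Z+1)]\le1/(n_mQ[v])$. By the Jensen and Cauchy–Schwarz inequalities,

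$$E\Delta\le\sum_m\sum_{|v|=m-1}\sqrt{Q[v]/n_m}\le\sum_m\sqrt{2^m/n_m}=1/t.$$

Call the target *good* if, for every $m$, the word $g|m$ lies in $S_m$ and begins some member of batch $m$. This event does not involve the kernel.

The second requirement fails with probability at most $\sum_m2^m/n_m\le1/t$, because $p(1-p)^{n}\le1/n$. For the first, take a subclass of VC-dimension at most $d$ and let $H$ be its closure in $\Omega$, which has the same dimension. By Lemma 3, the requirement fails on a set of $Q$-measure at most

$$2\hat Q(\Omega\setminus H)+\Delta\le2Q(\Omega\setminus H)+3\Delta.$$

So the target is good except with probability $2\tau_Q(d)+4/t$.

For a good target, step 3 finds a concept. Condition on the target, the batches and $x_1,\dots,x_s$. Apply (1) to the sequences that begin with a word of $S_m$ and continue as $g$. It follows that the errors of $h_t$ inside $\{1,\dots,m\}$ have mass at most $\epsilon$, except with probability $\nu(s,2d,\epsilon)$. By exchangeability, the expected mass beyond $m$ is at most $1/(s+1)$. Altogether,

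$$R_t(Q)\le2\tau_Q(d)+\frac4t+\frac1{s+1}+\epsilon+\nu(s,2d,\epsilon).$$

The choice $\epsilon=(2/s)(2d+1)\log_2(2s+1)$ makes the last term $2/(2s+1)$ and gives (6). Universality follows from Lemma 1. □

Lemma 1 also yields a comparison at finite sample sizes. If an algorithm designed for $Q$ has worst-case error $\epsilon$ with $t_0$ examples, then Algorithm 2 with $d=2t_0$ has worst-case error at most $8\epsilon+O(t_0\log t/t)$.

The number of concepts read by Algorithm 2 depends on the sample. This cannot be avoided.

*Example 3:* Let $X$ consist of the pairs $(i,v)$, where $i\ge1$ and $v$ is a nonempty binary word, and let $C$ contain all subsets of $X$. Let $\xi=(\xi(i,v))$ be an array of independent fair bits. Given $\xi$, take as prior the law of

$$\{(i,v): v\text{ is a prefix of }\theta,\ \xi(i,v)=1\},$$

with $\theta$ uniform in $\Omega$. For almost every $\xi$, the concept determines $\theta$. The values of $\theta$ whose concept contains $(i,v)$ form either $[v]$ or the empty set. Any two such sets are nested or disjoint, so these concepts have VC-dimension at most one and the prior is learnable.

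Suppose an algorithm reads at most $q(t)$ concepts. Let $P$ be uniform on the points $(i,\theta|L)$, $i\le N$, where $q(t)2^{-L}+t/N\le1/2$. With probability at least $1/2$, the test point is unobserved and none of the first $q(t)$ draws shares the prefix $\theta|L$. The test label is then a fair bit independent of all the algorithm has seen. The error averaged over $\xi$ is thus at least $1/4$ for every $t$. By bounded convergence, the algorithm is not universal. □

## V. A Lower Bound for All Sampling Algorithms

### A. The Concept Class and the Priors

On an uncountable space, even an unbounded number of draws does not suffice. The difficulty in proving this is that an algorithm can keep reading until it has seen concepts as close to the target as it likes. We therefore make each label the limit of a sequence, of which the draws reveal only initial segments.

Let $X$ be the disjoint union of $\Omega\times\mathbb N\times\Omega$ and $\Omega\times\Omega^{\mathbb N}$. Let $\oplus$ denote bitwise addition modulo 2. For $\theta\in\Omega$ and $w=(w_1,w_2,\dots)\in\Omega^{\mathbb N}$, define

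$$c_{\theta,w}:=\{(\theta,w)\}\cup\{(\theta,i,u): u\oplus w_i\text{ is eventually }1\},$$

and let $C$ be the class of these sets. The point $(\theta,w)$ serves only to make distinct parameters give distinct concepts.

For an array $\xi$ as in Example 3, let $w_i^\xi(\theta)$ be the sequence whose $l$th bit is $\xi(i,\theta|l)$. Let $Q_\xi$ be the law of $c_{\theta,w^\xi(\theta)}$ for uniform $\theta$. Concepts with different $\theta$ are disjoint. Hence each $Q_\xi$ is carried by a Borel subclass of VC-dimension one, and is learnable.

### B. Impossibility of Universal Learning

The proof below builds a hard instance in stages by waiting for the algorithm to commit itself, in the spirit of Gold [8].

*Theorem 4:* For every sampling algorithm for $C$, and for almost every $\xi$,

$$R_t(Q_\xi)\ge1/2\quad\text{for all }t.$$

*Proof:* It suffices to treat one $t$.

*Step 1: The kernels.* A *mask* is a finite list $z=(z_1,\dots,z_N)$ of eventually constant binary sequences. Write $z(l)\in\{0,1\}^N$ for its $l$th column and $z(\infty)$ for the limiting column. Given $\xi$ and $z$, assign to a concept with first parameter $\theta$ the uniform probability on

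$$b_i:=(\theta,\,i,\,w_i^\xi(\theta)\oplus z_i),\qquad i=1,\dots,N.$$

Under $Q_\xi$, the labels of these points are $z(\infty)$. Let $e(\xi,z)$ be the expected error under this kernel.

There are countably many masks. If the theorem fails, then for some $\delta>0$ the event

$$B:=\{\xi: e(\xi,z)\le1/2-5\delta\text{ for every mask }z\}$$

has positive probability. By martingale convergence, we can fix finitely many bits of $\xi$ so that $B$ has conditional probability at least $1-\delta$. From now on $\xi$ has this conditional law, so that

$$E\,e(\xi,z)\le1/2-4\delta\quad\text{for every }z. \tag{7}$$

Let $L_0$ bound the lengths of the words indexing the fixed bits. Fix $N\ge t/\delta$, and consider only masks whose first $L_0$ columns vanish.

*Step 2: A common probability space.* Let $\omega$ collect the following independent elements:

- an array $\zeta$ distributed as $\xi$;
- uniform sequences $\theta,\theta_1,\theta_2,\dots$, for the target and the draws;
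- uniform indices $I=(I_1,\dots,I_t)$ and $I_0$ in $\{1,\dots,N\}$, for the sample and the test point;
- the seed of the algorithm.

Obtain $\xi^z$ from $\zeta$ by adding $z_i(l)$ to $\zeta(i,\theta|l)$, for all $i\le N$ and $l\ge1$. None of the fixed bits is changed. Given the other components of $\omega$, the array $\xi^z$ therefore has the law of $\xi$, and we may use it to compute (7).

With this choice, $b_i=(\theta,i,w_i^\zeta(\theta))$ does not depend on $z$. The $k$th draw depends on $z$ only through its first $\ell_k$ columns, where $\ell_k$ is the length of the common prefix of $\theta$ and $\theta_k$. Almost surely, all $\ell_k$ are finite.

For any $y\in\{0,1\}^t$, run the algorithm with these draws on the points $b_{I_1},\dots,b_{I_t}$, labeled by $y$. Let $F(z,y)$ be its prediction at $b_{I_0}$, or $\perp$ if it does not stop. The *depth* of a run that stops is the largest $\ell_k$ among the draws it reads, or zero if it reads none. If the run stops with depth at most $L$, then

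$$F(z',y)=F(z,y)\quad\text{whenever $z'$ and $z$ share their first $L$ columns.} \tag{8}$$

Write $\sigma_I:=(\sigma_{I_1},\dots,\sigma_{I_t})$. Then (7) becomes

$$\Pr\{F(z,z(\infty)_I)=z(\infty)_{I_0}\}\ge1/2+4\delta. \tag{9}$$

*Step 3: One mask that imitates many labelings.* Fix an integer $M\ge2^t/\delta^2$. We define $L_1<\dots<L_M$ recursively. Suppose $L_0,\dots,L_{j-1}$ have been chosen. For $\sigma^1,\dots,\sigma^j\in\{0,1\}^N$, let $z[\sigma^1,\dots,\sigma^j]$ be the mask whose $l$th column is

- $0$ for $l\le L_0$;
- $\sigma^h$ for $L_{h-1}<l\le L_h$ and $h<j$;
- $\sigma^j$ for $l>L_{j-1}$.

There are finitely many such masks. Choose $L_j>L_{j-1}$ so that, for each of them, the run with labels $\sigma_I^j$ stops with depth above $L_j$ with probability at most $\delta$.

Now draw $\sigma^1,\dots,\sigma^M$ uniformly, independently of each other and of $\omega$, and put $Z:=z[\sigma^1,\dots,\sigma^M]$. The masks $Z$ and $z[\sigma^1,\dots,\sigma^j]$ share their first $L_j$ columns. By (8) and (9),

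$$\Pr\{F(Z,\sigma^j_I)=\sigma^j_{I_0}\}\ge1/2+3\delta,\qquad j=1,\dots,M. \tag{10}$$

*Step 4: No function fits that many labelings.* With probability at least $1-\delta$, the index $I_0$ is not among $I_1,\dots,I_t$. Condition on such indices, and set

$$T_y:=\sum_{j:\ \sigma_I^j=y}(2\sigma^j_{I_0}-1),\qquad y\in\{0,1\}^t.$$

Any function of $y$, even one chosen after seeing all the $\sigma^j$, maps $\sigma^j_I$ to $\sigma^j_{I_0}$ for at most $M/2+\frac12\sum_y|T_y|$ values of $j$. Since $ET_y^2=M2^{-t}$,

$$E\sum_y|T_y|\le\sqrt{2^tM}\le\delta M.$$

Apply this to the function $F(Z,\cdot)$. The average over $j$ of the probabilities in (10) is at most $1/2+\delta/2+\delta$, a contradiction. □

The lower bound does not rely on cells of probability zero. Add to $C$ the finite unions of sets from a countable base of $X$, and mix each $Q_\xi$, with weight $\eta$, with one fixed prior charging all of them. The mixtures are full and learnable. Their draws can be simulated from those of $Q_\xi$, so Theorem 4 holds for them with $(1-\eta)/2$ in place of $1/2$. Moreover, each point of $X$ has probability zero of belonging to a draw from $Q_\xi$. All the mixtures thus have the same cell probabilities, and knowing these exactly does not help.

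*Theorem 5:* Let $X$ be a standard Borel space. Every concept class over $X$ has a universal sampling algorithm if and only if $X$ is countable.

*Proof:* Sufficiency is Theorem 3. All uncountable standard Borel spaces are Borel isomorphic [11, Th. 15.6], so the class of Theorem 4 can be transferred to any of them, in particular to $\mathbb R$. □

## VI. Concluding Remarks

When the input distribution may depend on the target, drawing from the correct prior can fail on problems that are solved by ignoring the prior. On a countable input space, the remedy is to prune the prior first. On an uncountable one, there is a class for which no use of finitely many draws can replace knowledge of the prior. These results do not affect the characterization of learnability by dispersability in [4].

Three questions remain open. Theorem 1 does not cover the exact majority vote over the cell of the target, so its behavior in Examples 1 and 2 is not settled. Algorithm 2 reads a number of concepts exponential in the largest of the points it examines, and we have not determined the optimal number. Finally, Theorem 5 classifies input spaces. It does not say which individual classes over $\mathbb R^n$ admit a universal sampling algorithm.
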